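# Bayesian Generalization Error in Linear Neural Networks near Singularities: A Finite-Sample Bound with the Exact Learning Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear neural networks are basic examples of singular statistical models. If the target has rank $r$, their Bayesian generalization error is asymptotically $\lambda(r)/n$, where the learning coefficient $\lambda(r)$ can be far smaller than that of a regular model. However, this formula concerns a fixed target and $n\to\infty$. Watanabe and Amari showed for a single hidden unit that the advantage can turn into a loss when the target is close to a singularity, and the corresponding problem for larger networks has remained open. In this paper, we prove that, for every sample size, target, and $r$, the error is at most $\lambda(r)/n$ plus the error of the best rank-$r$ approximation plus an explicit $O(n^{-2})$ term independent of the target. We assume Gaussian priors and whitened inputs. A three-layered network needs only one more hidden unit than is required to represent all linear maps. A network of any depth needs about twice that required width. We also extend the bound to random inputs. Neither the constant $\lambda(r)$ nor the three-layered width condition can be improved in general.

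## 1 Introduction

Neural networks are singular statistical models: different weights define the same function, and the Fisher information matrix degenerates. Singular learning theory [23] shows that, for a fixed realizable target, the Bayesian generalization error $G_n$ satisfies

$$\mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\tag{1}$$

where the learning coefficient $\lambda$ is a real log canonical threshold (RLCT). For a linear network with $N$ inputs and $M$ outputs, $\lambda=\lambda(r)$ depends on the target $\Theta$ only through its rank $r$. It was determined for three layers in [3] and for arbitrary depth in [2, 17]. Local versions have also been computed [25]. Since $\lambda(r)$ can be much smaller than the value $MN/2$ of ordinary linear regression, Eq. (1) is often read as an explanation of why overparameterized models generalize.

That reading requires more than Eq. (1). Targets of deficient rank form a null set, and the remainder in Eq. (1) is not uniform in $\Theta$. An estimator can gain on a null set and lose nearby, as Hodges' estimator does. In practice $n$ is finite and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\Theta$ are small but not zero. Hence, the question is whether

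$$\mathbb E[G_n]\le\min_r\Big\{\frac{\lambda(r)}{n}+\frac12\sum_{i>r}\sigma_i^2\Big\}+o\Big(\frac1n\Big)\quad\text{uniformly in }\Theta.\tag{2}$$

Watanabe [22] derived bounds of this type for the free energy, whose normalized expectation is the sum of the errors up to time $n$. A bound on this sum does not give the corresponding bound on each term, and Eq. (2) can in fact be false. Watanabe and Amari [24] analyzed a network with one hidden unit and one output, for targets at distance of order $n^{-1/2}$ from the singularity. With two or three inputs, it is worse than the regular model for some targets. With four or more, it is always better. Nakajima and Watanabe [14] studied larger networks under the variational approximation, and Hanin and Zlokapa [9] solved noiseless interpolation with one output. To our knowledge, even the comparison with the regular model has remained open for exact Bayesian inference with several inputs, hidden units, and outputs.

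Related results exist in decision theory. Superharmonic priors give minimax estimators [18]. Estimators and priors designed to shrink singular values were studied in [7, 11, 12, 20], and an oracle inequality for the Efron–Morris estimator was proved in [10]. Rank-adaptive bounds are known for penalized estimators [6] and, with logarithmic factors, for priors on the rank [1, 19]. None of these gives the learning coefficient of a network as a finite-sample bound.

In this paper, we prove Eq. (2), with an explicit remainder, for ordinary Gaussian priors on the weights. It holds for three-layered networks of width at least $\min(M,N)+1$, and for networks of any depth whose hidden widths are at least $2\min(M,N)+2$.

Section 2 describes the framework. Section 3 states the Main Theorems, and Section 4 extends them to random inputs. Section 5 discusses sharpness and limitations, and Section 6 concludes. Appendix A lists the known results that we use, and Appendix B contains the proofs.

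## 2 Framework of Bayesian Inference

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letter $Z$ denotes an array of independent standard normal entries.

Let $\Theta\in\mathbb R^{M\times N}$ be the target. One observation consists of the noisy responses to the $N$ coordinate inputs, so the data are independent matrices

$$Y_j=\Theta+Z_j,\qquad j=1,\dots,n.$$

This is equivalent to linear regression with a fixed design whose Gram matrix is $nI$. Transposition does not change the problem. We therefore **assume $N\le M$**, so that $N=\min(M,N)$.

Let $p(Y\mid\theta)$ be the density of $\theta+Z$. Given a prior on $\theta$, the predictive density $p^*(Y)$ is the posterior average of $p(Y\mid\theta)$. The Bayesian generalization error is

$$G_n=\int p(Y\mid\Theta)\log\frac{p(Y\mid\Theta)}{p^*(Y)}\,dY .$$

For real $t>0$, let $\hat\Theta_t$ be the posterior mean given $\Theta+Z/\sqrt t$, and put

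$$R_t(\Theta)=\mathbb E\|\hat\Theta_t-\Theta\|^2 .$$

Thus $R_n$ is the squared error of the posterior mean after $n$ observations. Theorem A.1, applied to the posterior, gives

$$\mathbb E[G_n]=\frac12\int_n^{n+1}R_t(\Theta)\,dt.\tag{3}$$

For comparison, least squares has squared error $MN/t$ at every target.

## 3 Main Theorems

**Definition 3.1 (Linear Neural Network).** Let $L\ge1$ be the number of hidden layers, with widths $d_1,\dots,d_L\ge N$. Put $d_0=N$, $d_{L+1}=M$, and $H=\min(d_1,\dots,d_L)$. The network computes

$$\theta=\tau\,W_{L+1}\cdots W_1,\qquad W_l\in\mathbb R^{d_l\times d_{l-1}},$$

where $\tau>0$ is a constant. Under the prior, all weights are independent and standard normal. A different prior variance in each layer can be absorbed into $\tau$.

**Definition 3.2 (Learning Coefficient).** For $0\le r\le N$, define

$$2\lambda(r)=r(M+N-r)+\min\sum_{l=1}^{L+1}(r_{l-1}-r_l)(d_l-r_l),\tag{4}$$

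where the minimum is over integers $N=r_0\ge r_1\ge\dots\ge r_{L+1}=r$.

This is the RLCT of the network at a target of rank $r$ (Theorem A.2). In particular, $\lambda(N)=MN/2$.

**Definition 3.3 (Width Condition).** The network satisfies the width condition, with constant $\kappa$, in the following two cases.

1. $L=1$ and $H\ge N+1$. Then $\kappa=\tau^{-2}$.
2. $L\ge2$ and $H\ge2N+2$. Then $\kappa=\tau^{-2}\delta^{1-L}$, where $\delta=H-2N-2+2/L>0$.

Our results are the following.

**Theorem 3.1 (Main Theorem 1).** *Assume the width condition. For every $t>0$, every $\Theta\in\mathbb R^{M\times N}$, and every unit vector $v\in\mathbb R^N$,*

$$\mathbb E\|(\hat\Theta_t-\Theta)v\|^2\le\frac Mt+\frac{2\kappa}{t^2}.$$

**Theorem 3.2 (Main Theorem 2).** *Assume the width condition. Let $\Theta\in\mathbb R^{M\times N}$ be arbitrary, with singular values $\sigma_1\ge\dots\ge\sigma_N$. For every $t>0$,*

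$$R_t(\Theta)\le\min_{0\le r\le N}\Big\{\frac{2\lambda(r)}t+\sum_{i>r}\sigma_i^2+\frac{2r\kappa}{t^2}\Big\}.\tag{5}$$

*Consequently, for every $n\ge1$,*

$$\mathbb E[G_n]\le\min_{0\le r\le N}\Big\{\frac{\lambda(r)}n+\frac12\sum_{i>r}\sigma_i^2+\frac{r\kappa}{n^2}\Big\}.\tag{6}$$

Theorem 3.1 says that, up to the second-order term, the network is no worse than least squares in any direction $v$. Theorem 3.2 says that the gain predicted by Eq. (1) is available at every sample size and survives perturbation of the target. No lower bound on the nonzero singular values and no upper bound on $\|\Theta\|$ is needed. Table 1 shows an example in which the regular model has coefficient $150$.

*Table 1: Values of $\lambda(r)$ for $N=3$, $M=100$, and hidden width $8$.*

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $L=1$ | 12 | 58 | 104 | 150 |
| $L=3$ | 10.5 | 57.5 | 104 | 150 |

*Sketch of Proof.* Given the hidden layers, the network is a regular Gaussian model with some prior covariance $S$. Under the width condition, the density of $S$ is increasing up to an exponential factor. This makes the marginal likelihood almost superharmonic in each direction and proves Theorem 3.1.

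For Theorem 3.2, we apply Theorem 3.1 to the $r$ leading singular directions of $\Theta$. In the remaining directions, the error is controlled by the rate at which prior mass grows under dilation. We bound this rate by $2\lambda(r)-rM$ at every point. To do so, we triangularize all layers in the singular basis of their product. The off-diagonal weights then satisfy homogeneous linear constraints, which can only reduce their variances. ∎

## 4 Expansion of Main Theorems

Eq. (1) is usually stated for random inputs. Let $x_1,\dots,x_n,x$ be independent copies of a sub-Gaussian vector in $\mathbb R^N$ with $\mathbb E[xx^\top]=I$. Let the response to $x_j$ be $\Theta x_j$ plus standard normal noise. Denote by $G_n^{\rm reg}$ the Kullback–Leibler (KL) divergence from the true distribution of the response at $x$ to the Bayesian predictive distribution, averaged over $x$.

**Theorem 4.1 (Expansion of Theorem 3.2).** *Assume the width condition. There are constants $C,c>0$, depending only on the network, $\tau$, and the input distribution, such that for all $n\ge1$ and all $\Theta$,*

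$$\mathbb E[G_n^{\rm reg}]\le\min_r\Big\{\frac{\lambda(r)}n+\frac12\sum_{i>r}\sigma_i^2\Big\}+\frac{C}{n^{3/2}}+C\|\Theta\|^2e^{-cn}.$$

*The same holds with more inputs than outputs, if Definitions 3.1–3.3 are applied to the transposed network.*

Taking $r=\min(M,N)$ answers the question studied by Watanabe and Amari for all these networks.

**Corollary 4.1 (Targets near Singularities).** *Under the width condition, every bounded sequence of targets $\Theta_n$ satisfies*

$$\limsup_{n\to\infty}\,n\,\mathbb E[G_n^{\rm reg}]\le\frac{MN}{2}.$$

The singular values of $\Theta_n$ may tend to zero at arbitrary and different rates.

## 5 Discussion

We first consider whether Theorem 3.2 can be improved.

**Proposition 5.1 (Sharpness).**

1. *Under the width condition, every fixed $\Theta$ of rank $r$ satisfies $\limsup_n n\,\mathbb E[G_n]=\lambda(r)$.*
2. *Let $M=N+1$ and $H=N$, at any depth. Then Eq. (2) does not hold uniformly on $\{\|\Theta\|\le1\}$.*

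By the first part, no $\lambda(r)$ in Eq. (6) can be replaced by a smaller number. By the second, for every $N$, the smallest width $H\ge N$ at which a three-layered network satisfies Eq. (2) for all $M\ge N$ is exactly $N+1$. The extra unit adds no expressive power, but it removes the first-order loss near the singularities.

The results have three limitations. First, the width condition is not necessary for every shape. For $N=H=L=1$ and $M\ge4$, the network improves on the regular model [24]. We do not classify all networks with $H=N$, and we do not treat bottlenecks $H<N$.

Second, we do not know the smallest sufficient width for $L\ge2$. Our results place it between $N+1$ and $2N+2$. The condition enters only through Lemma B.3. The estimate that produces $\lambda(r)$, Lemma B.2, holds for all $H\ge N$.

Third, the proofs use isotropy of the inputs, the noise, and the prior. We make no claim for general covariances.

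## 6 Conclusion

We proved that the learning coefficient of a sufficiently wide linear neural network bounds its Bayesian generalization error at every sample size and every target, after adding the approximation error and an explicit second-order term. For three layers, one redundant hidden unit suffices and is in general necessary. The optimal width for deep networks, networks with bottlenecks, and nonlinear activations remain for future work.

## Appendix A: Known Results

**Theorem A.1 ([5, 21]).** *Let $\pi$ be a distribution on $\mathbb R^k$ with finite second moment, and let $\mu\in\mathbb R^k$. Let $\hat\mu_s$ be the posterior mean under $\pi$ given $\mu+Z/\sqrt s$. Then*

$$\mathrm{KL}\big(\mathcal N(\mu,I)\,\big\|\,\pi*\mathcal N(0,I)\big)=\frac12\int_0^1\mathbb E\|\hat\mu_s-\mu\|^2ds.$$

**Theorem A.2 ([2, 3, 17]).** *The RLCT of $\|\theta(W)-\Theta\|^2$ is half the codimension of $\{W:\theta(W)=\Theta\}$.*

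The set on which $W_l\cdots W_1$ has rank $r_l$ for every $l$ has codimension equal to the sum in Eq. (4). The matrices of rank $r$ form a single orbit of dimension $r(M+N-r)$. Thus the RLCT is $\lambda(r)$. In particular, on every compact set of weights,

$$\int e^{-n\|\theta(W)-\Theta\|^2}dW\le n^{-\lambda(r)+o(1)}.$$

Among our proofs, only that of Proposition 5.1(1) uses this result.

**Theorem A.3 (Bartlett decomposition [13]).** *A standard normal $d\times N$ matrix with $d\ge N$ equals $OT$, where $O$ has orthonormal columns and $T$ is upper triangular with independent entries $T_{ii}\sim\chi_{d-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i<j$.*

**Theorem A.4 (van Trees inequality, weakened form [8]).** *Let $R(\mu)$ be the squared-error risk of any estimator based on $\mu+Z/\sqrt t\in\mathbb R^k$. For every smooth compactly supported $\psi$,*

$$\int R\,\psi^2\ge\frac kt\int\psi^2-\frac4{t^2}\int\|\nabla\psi\|^2.$$

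## Appendix B: Proofs of Claims

### B.1 Lemmas on the prior

Let $J\in\{L,L+1\}$ and $X_J=W_J\cdots W_1$. We triangularize the product in the standard way (cf. [15]). Write $W_1=O_1T_1$ and $W_lO_{l-1}=O_lT_l$. Each $W_lO_{l-1}$ is standard normal and independent of the earlier layers. Therefore

$$X_J=O_JT_J\cdots T_1,$$

with independent upper triangular $N\times N$ factors.

Index their entries by $e=(l,i,j)$ with $i\le j$, and write $x_e=(T_l)_{ij}$. The diagonal entries are positive, and the joint density is

$$g\propto\prod_e|x_e|^{n_e-1}e^{-x_e^2/2},\qquad n_e=\begin{cases}d_l-i+1&(i=j),\\ 1&(i<j).\end{cases}$$

The density of $T=T_J\cdots T_1$ is $f_J(T)=\int g\,d\mu_T$. Here $\mu_T$ is the measure on the fibre $\{T_J\cdots T_1=T\}$ obtained by solving for $T_J$:

$$d\mu_T=\prod_{i=1}^N(T_{J-1}\cdots T_1)_{ii}^{-i}\;dT_1\cdots dT_{J-1}.$$

The density $w_J$ of $X_J^\top X_J$ satisfies

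$$f_J(T)=2^Nw_J(T^\top T)\prod_iT_{ii}^{N-i+1}.\tag{7}$$

Given the earlier layers, $X_J^\top X_J$ is Wishart. Hence $w_J(S)$ is $\det(S)^{(d_J-N-1)/2}$ times the Laplace transform of a measure on positive definite matrices. This transform is decreasing and finite almost everywhere. It is therefore finite, positive, and smooth for all $S\succ0$.

Moreover, $w_J$ is invariant under orthogonal conjugation. By sign changes, its gradient at a diagonal matrix is diagonal. By permutations, we may list the eigenvalues in any order.

**Lemma B.1.** *Let $D$ be a positive diagonal matrix, and let $\mathbb E_D$ denote expectation under $g\,d\mu_D/f_J(D)$. Every off-diagonal entry satisfies $\mathbb E_D[x_e^2]\le1$.*

*Proof.* Let $e=(l,i,j)$ with $i<j$. Split every factor after its $i$-th row and column:

$$T_k=\begin{pmatrix}A_k&E_k\\0&B_k\end{pmatrix}.$$

Condition on all $A_k$ and $B_k$. Since $D$ is diagonal, the remaining constraint is

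$$\sum_kA_J\cdots A_{k+1}\,E_k\,B_{k-1}\cdots B_1=0.$$

This is linear and homogeneous in $(E_1,\dots,E_J)$. The Jacobian factor in $\mu_D$ does not involve these blocks. Thus $(E_1,\dots,E_J)$ is a standard normal vector on a linear subspace. It is centered and its covariance is an orthogonal projection, so each coordinate has second moment at most one. ∎

The next lemma is a form of generalized unimodality in the sense of Olshen and Savage [16], with an index determined by the learning coefficient.

**Lemma B.2.** *Let $X=X_{L+1}$, let $P$ be an orthogonal projection of rank $k=N-r$ on $\mathbb R^N$, and put $\alpha=2\lambda(r)-rM$. For every bounded $C^1$ function $h\ge0$ with bounded gradient,*

$$\mathbb E\big[\alpha h(X)+\langle XP,\nabla h(X)\rangle\big]\ge0.$$

*Proof.* Take a minimizing sequence $(r_l)$ in Eq. (4), and let $Q$ be the minimum. Then $\alpha=rk+Q$.

*Step 1: a change of variables.* Let $\Pi_l$ be the coordinate projection onto the indices greater than $r_l$, so that $\Pi_0=0$. Put $\Pi=\Pi_{L+1}$ and $f=f_{L+1}$. Consider

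$$T_l\mapsto e^{u\Pi_l}T_le^{-u\Pi_{l-1}}.$$

This multiplies $x_e$ by $e^{ua_e}$, where $a_e=\mathbf 1\{i>r_l\}-\mathbf 1\{j>r_{l-1}\}$. It sends the product $T$ to $e^{u\Pi}T$, a map with Jacobian $e^{uk(k+1)/2}$. Hence, for $D=\operatorname{diag}(s_1,\dots,s_N)\succ0$,

$$e^{uk(k+1)/2}\,\frac{f(e^{u\Pi}D)}{f(D)}=\mathbb E_D\exp\sum_e\Big(ua_en_e-\tfrac12(e^{2ua_e}-1)x_e^2\Big).$$

We may differentiate at $u=0$, because $\mathbb E_D\exp(\frac14\sum_ex_e^2)$ is a constant multiple of $f(2^{-(L+1)/2}D)/f(D)<\infty$. This gives

$$\frac{k(k+1)}2+\sum_{i>r}s_i\,\partial_{s_i}\log f(D)=\sum_ea_e\big(n_e-\mathbb E_D[x_e^2]\big).\tag{8}$$

If $a_e=-1$, then $i\le r_l\le r_{l-1}<j$. The entry is off-diagonal, and its term is nonpositive by Lemma B.1.

We have $a_e=1$ exactly when $r_l<i\le j\le r_{l-1}$. For fixed $l$, the sum of $n_e$ over these entries is

$$\sum_{i=r_l+1}^{r_{l-1}}\big[(d_l-i+1)+(r_{l-1}-i)\big]=(r_{l-1}-r_l)(d_l-r_l).$$

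Therefore the right side of Eq. (8) is at most $Q$.

*Step 2: the density of $X$.* Let $q$ be the density of $X$, which depends only on its singular values. By the Jacobian of the QR decomposition, $f(D)\propto q(X)\prod_is_i^{M-i}$ whenever $X^\top X=D^2$. Since $\sum_{i>r}i=rk+k(k+1)/2$, Step 1 yields

$$Mk+\sum_{i>r}s_i\,\partial_{s_i}\log q\le rk+Q=\alpha.$$

The order of the $s_i$ was arbitrary, so this holds for any $k$ of the singular values.

For $X$ of full rank, $X^\top\nabla\log q(X)$ is symmetric with eigenvalues $s_i\partial_{s_i}\log q$. Its trace against $P$ is at most the sum of its $k$ largest eigenvalues. Thus

$$Mk+\langle XP,\nabla\log q(X)\rangle\le\alpha.$$

*Step 3: integration.* Put $P_b=I-P+bP$ for $b>0$. By Step 2, $b^{Mk-\alpha}q(XP_b)$ is nonincreasing in $b$. Hence

$$b^\alpha\,\mathbb E[h(XP_b)]=\int h(X)\,b^{\alpha-Mk}q(XP_{1/b})\,dX$$

is nondecreasing in $b$. Differentiating the left side at $b=1$ proves the claim. ∎

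**Lemma B.3.** *Assume the width condition, and put $S=\tau^2X_L^\top X_L$. For every $B\succeq0$ and every measurable $h\ge0$,*

$$\mathbb E[h(S+B)]\le e^{\kappa\operatorname{tr}(B)/2}\,\mathbb E[h(S)].$$

*Proof.* By scaling, let $\tau=1$. It suffices to prove

$$\nabla\log w_L(S)\succeq-\frac\kappa2I\qquad(S\succ0).\tag{9}$$

Indeed, extend $w_L$ by zero outside the positive definite cone. Eq. (9) then gives $w_L(S-B)\le e^{\kappa\operatorname{tr}(B)/2}w_L(S)$, and we integrate against $h$.

For $L=1$, we have $2\nabla\log w_1=(H-N-1)S^{-1}-I$, which proves Eq. (9).

Let $L\ge2$. By invariance, it suffices to take $S$ diagonal and bound the derivative with respect to its last entry $s=e^{2z}$. Write

$$T_l=\begin{pmatrix}A_l&b_l\\0&e^{u_l}\end{pmatrix},\qquad C_l=A_L\cdots A_{l+1}.$$

Given $A=(A_l)$ and $u=(u_l)$, the upper right block of $T_L\cdots T_1$ is centered normal with covariance

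$$V=\sum_{l=1}^Le^{2(u_1+\dots+u_{l-1})}C_lC_l^\top .$$

Its density at zero is proportional to $(\det V)^{-1/2}$, read as $1$ if $N=1$. By Eq. (7), as a function of $z$,

$$w_L(S)=e^{-2z}\int F_A(z)\,d\rho(A),\qquad F_A(z)=\int_{u_1+\dots+u_L=z}\Phi_A(u)\,du_1\cdots du_{L-1}.$$

Here $\rho$ is a positive measure independent of $z$, and

$$\Phi_A(u)=(\det V)^{-1/2}\exp\sum_l\Big((d_l-N+1)u_l-\tfrac12e^{2u_l}\Big).$$

Since $0\preceq\partial_{u_l}V\preceq2V$, we have

$$\partial_{u_l}\log\Phi_A\ge H-2N+2-e^{2u_l}.$$

Consider the bounded smooth vector field $\omega_l(u)=e^{-2u_l}/\sum_je^{-2u_j}$. Its components sum to one, so its flow increases $z=\sum_lu_l$ at unit speed. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$\operatorname{div}\omega=-2+2\sum_l\omega_l^2\ge-2+\frac2L,\qquad\sum_l\omega_le^{2u_l}=\frac{L}{\sum_le^{-2u_l}}\le e^{2z/L}.$$

Along the flow, the product of $\Phi_A$ and the flow's Jacobian therefore has logarithmic derivative

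$$\langle\omega,\nabla\log\Phi_A\rangle+\operatorname{div}\omega\ge\delta+2-e^{2z/L}.$$

The flow maps each hyperplane $\{\sum_lu_l=z\}$ onto the later ones. Changing variables along it shows that

$$F_A(z)\exp\Big(-(\delta+2)z+\tfrac L2e^{2z/L}\Big)$$

is nondecreasing. Integrating over $A$, we obtain $\partial_z\log w_L\ge\delta-e^{2z/L}$, that is,

$$2\,\partial_s\log w_L\ge\frac{\delta-s^{1/L}}s .$$

The right side is nonnegative if $s\le\delta^L$. Otherwise it is at least $-s^{1/L-1}\ge-\delta^{1-L}$. This proves Eq. (9). ∎

### B.2 Proofs of the Main Theorems

Fix $t>0$ and rescale to unit noise:

$$\xi=\sqrt t\,\Theta,\qquad\phi=\sqrt t\,\theta,\qquad y=\xi+Z,\qquad\varepsilon=\kappa/t.$$

Let $\mathbb E_y$ denote the posterior expectation, and put $\hat\phi(y)=\mathbb E_y[\phi]$. Let $\gamma(y;C)$ be the density of a matrix whose $M$ rows are independent $\mathcal N(0,C)$. Given the hidden layers, the rows of $\phi$ are independent $\mathcal N(0,tS)$. Thus the marginal density and the posterior mean are

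$$m(y)=\mathbb E[\gamma(y;I+tS)],\qquad\hat\phi(y)=y+\nabla\log m(y).$$

Lemma B.3 gives

$$\mathbb E[\gamma(y;I+tS+B)]\le e^{\varepsilon\operatorname{tr}(B)/2}m(y)\qquad(B\succeq0).\tag{10}$$

For $B=I$, the left side equals $2^{-MN/2}m(y)\,\mathbb E_y[e^{\|\phi-y\|^2/4}]$. Hence

$$\mathbb E_y\big[e^{\|\phi-y\|^2/4}\big]\le2^{MN/2}e^{N\varepsilon/2}\qquad\text{for all }y.\tag{11}$$

The derivative of $\hat\phi$ is the posterior covariance. By Eq. (11), $\hat\phi(y)-y$ and its derivative are bounded. This justifies the Gaussian integrations by parts below.

*Proof of Theorem 3.1.* We use Stein's argument [18] in one direction, as in [12]. Let $\nabla_v$ and $\Delta_v$ be the gradient and Laplacian with respect to $yv\in\mathbb R^M$. The heat equation reads

$$\Delta_v\gamma(y;C)=2\,\partial_b\gamma(y;C+bvv^\top)\big|_{b=0}.$$

Taking $B=bvv^\top$ in Eq. (10) and letting $b\downarrow0$ gives $\Delta_vm\le\varepsilon m$. Integration by parts in $Z$ then yields

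$$\mathbb E\|(\hat\phi-\xi)v\|^2=M+\mathbb E\Big[\frac{2\Delta_vm}m-\|\nabla_v\log m\|^2\Big]\le M+2\varepsilon.$$

Dividing by $t$ completes the proof. ∎

*Proof of Theorem 3.2.* Fix $r$. Let $v_1,\dots,v_N$ be right singular vectors of $\Theta$, and let $P$ project onto the span of $v_{r+1},\dots,v_N$.

The inequality of Lemma B.2 is unchanged when $X$ is multiplied by a constant. Apply it to $\phi$ with $h(\phi)=e^{-\|y-\phi\|^2/2}$. For every $y$, this gives

$$\mathbb E_y\|\phi P\|^2-\langle\hat\phi P,y\rangle\le\alpha.$$

Integration by parts in $Z$ gives

$$\mathbb E\langle\hat\phi P,Z\rangle=\mathbb E\big[\mathbb E_y\|\phi P\|^2-\|\hat\phi P\|^2\big].$$

Since $y=\xi+Z$, these imply $\mathbb E\|\hat\phi P\|^2-\mathbb E\langle\hat\phi,\xi P\rangle\le\alpha$. Therefore

$$\mathbb E\|(\hat\phi-\xi)P\|^2\le\alpha+\|\xi P\|^2-\mathbb E\langle\hat\phi,\xi P\rangle.\tag{12}$$

We claim that the last expectation is nonnegative. It equals $\beta(1)$, where

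$$\beta(b)=\mathbb E\big\langle\hat\phi\big(\xi(I-P)+b\,\xi P+Z\big),\,\xi P\big\rangle.$$

The prior and the noise are invariant under right multiplication by $I-2P$, so $\beta(0)=0$. Moreover, $\beta'(b)$ is the expected posterior variance of $\langle\phi,\xi P\rangle$, so $\beta'\ge0$. This proves the claim.

Adding the bound of Theorem 3.1 for $v_1,\dots,v_r$ to Eq. (12), we obtain

$$tR_t(\Theta)\le r(M+2\varepsilon)+\alpha+\|\xi P\|^2=2\lambda(r)+t\sum_{i>r}\sigma_i^2+\frac{2r\kappa}t.$$

This is Eq. (5). Eq. (6) follows from Eq. (3). ∎

### B.3 Proofs of the remaining claims

*Proof of Theorem 4.1.* We use the notation of Section B.2 with $t=n$. The argument needs only Eqs. (5) and (11), which are invariant under transposition. Constants do not depend on $n$ or $\Theta$.

Condition on all inputs. For $s\in[0,1]$, put

$$\Gamma_s=\frac1n\Big(\sum_jx_jx_j^\top+sxx^\top\Big),\qquad\eta=\Big\|\frac1n\sum_jx_jx_j^\top-I\Big\|+\frac{\|x\|^2}n,$$

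so that $\|\Gamma_s-I\|\le\eta$. For a design with Gram matrix $n\Gamma\succ0$, a sufficient statistic is $y=\xi+Z\Gamma^{-1/2}$. The posterior mean of $\phi$ is $y+U_\Gamma(y)$, where

$$U_\Gamma(y)=\frac{\mathbb E_y\big[u\,e^{-\operatorname{tr}(u(\Gamma-I)u^\top)/2}\big]}{\mathbb E_y\big[e^{-\operatorname{tr}(u(\Gamma-I)u^\top)/2}\big]},\qquad u=\phi-y.$$

Its error is $\mathcal E_\Gamma=Z\Gamma^{-1/2}+U_\Gamma(\xi+Z\Gamma^{-1/2})$.

Suppose $\eta\le1/4$. For $\Gamma=\Gamma_s$, the exponential factor differs from one by at most $\frac12\eta\|u\|^2e^{\|u\|^2/8}$. The denominator is bounded below by Jensen's inequality and Eq. (11). Hence Eq. (11) gives $\sup_y\|U_{\Gamma_s}-U_I\|\le C\eta$. Since $U_I$ is bounded and Lipschitz,

$$\|\mathcal E_{\Gamma_s}-\mathcal E_I\|\le C\eta(1+\|Z\|).$$

Apply Theorem A.1 to the posterior law of $\theta x$. The expected KL divergence at $x$, given the inputs, is

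$$\frac1{2n}\int_0^1\mathbb E_Z\|\mathcal E_{\Gamma_s}x\|^2ds\le\frac1{2n}\big(\mathbb E_Z\|\mathcal E_Ix\|^2+C\eta\|x\|^2\big).$$

Since $\mathbb E[xx^\top]=I$ and $\mathbb E[\eta\|x\|^2]=O(n^{-1/2})$, the right side has expectation at most $\frac12R_n(\Theta)+Cn^{-3/2}$.

The event $\eta>1/4$ has probability at most $Ce^{-cn}$ by Bernstein's inequality. On this event, the chain rule bounds the expected divergence at $x$ by the divergence for all $n+1$ responses. By convexity, the latter is at most

$$\tfrac12\,\mathbb E_{\rm prior}\|\theta-\Theta\|^2\,\Big(\|x\|^2+\sum_j\|x_j\|^2\Big).$$

By the Cauchy–Schwarz inequality, this event contributes at most $C(1+\|\Theta\|^2)e^{-cn}$, with a smaller $c$. Eq. (5) completes the proof. ∎

*Proof of Proposition 5.1.* (1) Eq. (6) gives the upper bound. For the lower bound, put $\psi=e^{-n\|\theta-\Theta\|^2/4}$. The chain rule and $\sqrt n\langle Z,\theta-\Theta\rangle\le\|Z\|^2+\frac n4\|\theta-\Theta\|^2$ give

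$$\sum_{j=0}^{n-1}\mathbb E[G_j]=-\mathbb E_Z\log\mathbb E_{\rm prior}\,e^{\sqrt n\langle Z,\theta-\Theta\rangle-n\|\theta-\Theta\|^2/2}\ge-MN-\log\mathbb E_{\rm prior}[\psi].$$

It remains to prove $\mathbb E_{\rm prior}[\psi]\le n^{-\lambda(r)+o(1)}$. By Theorem A.2, it is enough to show that the prior reweighted by $\psi$ gives mass at least $1/2$ to a compact set independent of $n$. Write $\mathbb E_\psi$ for this reweighted expectation.

Consider the imbalances (cf. [4])

$$K_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}\quad(1\le l\le L),\qquad K_0=0,\quad K_{L+1}=0.$$

The vector field $(K_lW_l-W_lK_{l-1})_l$ preserves $\theta$. Its inner product with $W$ is $\sum_l\|K_l\|^2$, and its divergence is a quadratic form in $W$. Gaussian integration by parts gives

$$\mathbb E_\psi\sum_l\|K_l\|^2\le C\,\mathbb E_\psi\|W\|^2.$$

If all $K_l$ vanish, then all $W_l$ have the same norm and $\theta^\top\theta=\tau^2(W_1^\top W_1)^{L+1}$. In that case $\theta=0$ forces $W=0$. By homogeneity and compactness,

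$$\|W\|^4\le C\Big(\sum_l\|K_l\|^2+\|\theta\|^{4/(L+1)}\Big).$$

Reweighting by $\psi$ can only decrease the moments of $\|\theta-\Theta\|$. Hence $\mathbb E_\psi\|W\|^4\le C(1+\mathbb E_\psi\|W\|^2)$, so these moments are bounded uniformly in $n$. Markov's inequality supplies the compact set.

(2) Here $2\lambda(N)=MN$ and $2\lambda(N-1)=MN-1$. If Eq. (2) held, then uniformly on the unit ball,

$$2n\,\mathbb E[G_n]-MN\le-\big(1-n\sigma_N^2\big)_++o(1).\tag{13}$$

Choose $\Theta_0$ of rank $N-1$ with $\|\Theta_0\|<1$. Near $\Theta_0$, the matrices of rank $N-1$ form a smooth manifold of codimension $M-N+1=2$, and $\sigma_N$ is the distance to it.

Let $\chi$ be a smooth bump function supported near $\Theta_0$, with $\chi(\Theta_0)=1$. Let $\zeta$ be smooth and compactly supported on $[0,\infty)$, equal to one on $[0,1]$, and such that

$$\int_0^\infty\zeta'(u)^2\,u\,du<\frac1{16}.$$

A smoothed logarithmic cutoff has these properties. Put $\psi_n=\chi\,\zeta(\sqrt n\,\sigma_N)$. In polar coordinates normal to the manifold, for some $c_0>0$,

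$$n\int\psi_n^2=O(1),\qquad n\int(1-n\sigma_N^2)_+\psi_n^2\to\frac{c_0}4,\qquad\int\|\nabla\psi_n\|^2\to c_0\int_0^\infty\zeta'(u)^2u\,du.$$

By Eq. (3) and Theorem A.4,

$$n\int\big(2n\,\mathbb E[G_n]-MN\big)\psi_n^2\ge-MN\int\psi_n^2-4\int\|\nabla\psi_n\|^2.$$

The right side has a limit strictly greater than $-c_0/4$. By Eq. (13), the limit superior of the left side is at most $-c_0/4$. This is a contradiction. ∎

## References

[1] P. Alquier. Bayesian methods for low-rank matrix estimation: short survey and theoretical study. *ALT*, 2013.

[2] M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172:106132, 2024.

[3] M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18(7):924–933, 2005.

[4] S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

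[5] L. D. Brown, E. I. George, and X. Xu. Admissible predictive density estimation. *Annals of Statistics*, 36, 2008.

[6] F. Bunea, Y. She, and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39, 2011.

[7] B. Efron and C. Morris. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59, 1972.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[9] B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 120, 2023.

[10] T. Matsuda. Adapting to general quadratic loss via singular value shrinkage. *IEEE Transactions on Information Theory*, 70, 2024.

[11] T. Matsuda and F. Komaki. Singular value shrinkage priors for Bayesian prediction. *Biometrika*, 102, 2015.

[12] T. Matsuda and W. E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, 109, 2022.

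[13] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] S. Nakajima and S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation*, 19(4):1112–1153, 2007.

[15] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Communications in Mathematical Physics*, 103, 1986.

[16] R. A. Olshen and L. J. Savage. A generalized unimodality. *Journal of Applied Probability*, 7, 1970.

[17] S. Pepin Lehalleur and R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.

[18] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

[19] T. Suzuki. Convergence rate of Bayesian tensor estimator and its minimax optimality. *ICML*, 2015.

[20] H. Tsukuma. Admissibility and minimaxity of Bayes estimators for a normal mean matrix. *Journal of Multivariate Analysis*, 99, 2008.

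[21] S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56, 2010.

[22] S. Watanabe. Algebraic geometrical methods for hierarchical learning machines. *Neural Networks*, 14(8):1049–1060, 2001.

[23] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[24] S. Watanabe and S. Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, 15(5), 2003.

[25] Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.
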